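# The Provenance Horizon from Two Weights: A Direct Proof of the Length Bound for Edited Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2026) show that a watermark of bounded distortion cannot meet given false-positive and coverage targets on edited text shorter than an explicit length, the provenance horizon. Their proof passes through total variation, using Le Cam's bound and the Bretagnolle–Huber inequality. This note proves the same theorem, with the same hypotheses and constant, from $\ln x\le x-1$. The detector's verdict assigns two weights. Their product is constant, and the error budgets make their means sum to at most two. Averaging one pointwise inequality then gives the horizon.

## 1 Introduction

Providers of language models increasingly have to mark the text they generate. Zhao et al. (2026) ask when a mark can rarely accuse third-party writing, survive editing, and still work on short outputs. Their main theorem gives a necessary length. With false-positive budget $\alpha$, miss budget $\beta$, per-token distortion $\gamma$ and edit contraction $\eta$, the output must have at least
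$$
L^*=\frac1{\eta\gamma}\ln\frac1{1-(1-\alpha-\beta)^2}
$$
tokens.

One half of the argument is bookkeeping: the Kullback–Leibler (KL) divergence between the two edited laws is at most $\eta\gamma L$. The substance is the other half, that an accurate detector forces this divergence to be large. The usual route replaces the detector by the best possible test, expresses that test's error through total variation (TV), and compares TV with KL. The given detector already supplies everything needed, so all three steps can be dropped.

**Contributions.**

- A **self-contained proof of the horizon theorem** at full strength (Section 4). Its only analytic input is $\ln x\le x-1$.
- A **direct passage from the error budgets to KL**. It uses no optimal test or intermediate distance, and no Jensen, Cauchy–Schwarz or data-processing inequality. Section 5 compares it with the shortest earlier route I know.

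## 2 Related Work

**Statistical theory of watermark detection.** Huang et al. (2023) and Li et al. (2025) treat watermark detection as hypothesis testing. The formulation and theorem considered here are due to Zhao et al. (2026). Their use of the KL chain rule is kept as Step 3 below.

**Proofs of the Bretagnolle–Huber inequality.** The bound $\mathrm{TV}^2\le 1-e^{-\mathrm{KL}}$ is due to Bretagnolle and Huber (1978); Canonne (2022) surveys it. The textbook proof introduces the Hellinger affinity and applies Cauchy–Schwarz and Jensen (Tsybakov, 2009, Lemma 2.6). A shorter proof writes the likelihood ratio as $r=\min(r,1)\max(r,1)$ and applies Jensen to each factor. Bröcker (2009) presents this argument, crediting Vapnik (1998); as I recall, it goes back to Bretagnolle and Huber. It is the closest ancestor of the proof below, which takes from it the idea of bounding two factors separately. Guntuboyina (2011, Example II.9) obtains the inequality from a general bound on Bayes risk. One can also reduce to Bernoulli laws by data processing and then prove a scalar inequality, as Gerchinovitz et al. (2020) do for a variant.

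**Variational bounds.** Applying $\ln x\le x-1$ to a weighted likelihood ratio is a standard device. It underlies the variational bound on KL in Nguyen et al. (2010), a relative of the Donsker–Varadhan formula. Weights with constant product appear in Alberti's (1983) variational formula for the squared affinity. What this note adds is an explicit choice of weights, read off from the verdict and the error budgets, that gives the horizon with nothing left to optimize.

## 3 Problem Formulation

The setting is that of Zhao et al. (2026). Let $\mathcal X$ be a discrete token alphabet. Third-party text has law $Q$ on $\mathcal X^L$, and text watermarked with key $k$ has law $P_k$. The edit channel $\mathcal E$ is any Markov kernel on $\mathcal X^*$. Write
$$
p=\mathcal E\circ P_k,\qquad q=\mathcal E\circ Q .
$$
A possibly randomized detector reads the edited text $Z$ and returns $\mathrm{Det}_k(Z)\in\{0,1\}$. A subscript $p$ or $q$ indicates the law of $Z$. Probabilities and expectations include the detector's randomness.

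**Definition 1 (Calibration).** The scheme is $\alpha$-calibrated if $\Pr_q[\mathrm{Det}_k(Z)=1]\le\alpha$.

**Definition 2 (Coverage).** The scheme is $(1-\beta)$-coverage-robust if $\Pr_p[\mathrm{Det}_k(Z)=0]\le\beta$.

**Definition 3 (Distortion budget).** The scheme is $\gamma$-bounded if
$$
\sum_{t=1}^L\mathbb E_{x_{<t}\sim P_k}\,\mathrm{KL}\big(P_k(\cdot\mid x_{<t})\,\|\,Q(\cdot\mid x_{<t})\big)\le\gamma L .
$$

**Definition 4 (Per-pair contraction).** For $P_k\ne Q$, set $\eta=\mathrm{KL}(p\|q)/\mathrm{KL}(P_k\|Q)$.

## 4 The Impossibility Theorem

**Theorem 1 (Provenance horizon; Zhao et al., 2026).** *Let $\alpha+\beta<1$. If a $\gamma$-bounded scheme is $\alpha$-calibrated and $(1-\beta)$-coverage-robust on outputs of length $L$, then*
$$
L\ \ge\ L^*=\frac1{\eta\gamma}\ln\frac1{1-(1-\alpha-\beta)^2}.
$$

*Proof.* Put $s=\alpha+\beta$. We may assume $s>0$, since the case $s=0$ follows by letting positive budgets decrease to zero.

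**Step 1: two weights.** Define
$$
(U,V)=\begin{cases}\left(\frac1s,\ \frac1{2-s}\right)&\text{if }\mathrm{Det}_k(Z)=1,\\[4pt] \left(\frac1{2-s},\ \frac1s\right)&\text{if }\mathrm{Det}_k(Z)=0.\end{cases}
$$
The larger of the two values is $1/s$. Under $q$, the weight $U$ takes it with probability at most $\alpha$. Under $p$, the weight $V$ takes it with probability at most $\beta$. Hence
$$
\mathbb E_qU+\mathbb E_pV\ \le\ \frac{\alpha+\beta}{s}+\frac{(1-\alpha)+(1-\beta)}{2-s}\ =\ 2. \tag{1}
$$

**Step 2: one pointwise inequality.** Let $Z\sim p$ and $r=q(Z)/p(Z)$. The product $UV$ is the same for both verdicts, so $\ln x\le x-1$ gives
$$
\ln\frac1{s(2-s)}+\ln r\ =\ \ln(rU)+\ln V\ \le\ rU+V-2. \tag{2}
$$
Take expectations. We have $\mathbb E_p\ln r=-\mathrm{KL}(p\|q)$ and
$$
\mathbb E_p[rU]=\sum_{z:\,p(z)>0}q(z)\,\mathbb E[U\mid Z=z]\le\mathbb E_qU .
$$
By (1), the right side of (2) therefore has mean at most zero, and
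$$
\ln\frac1{s(2-s)}\ \le\ \mathrm{KL}(p\|q). \tag{3}
$$

**Step 3: distortion budget.** Average the identity
$$
\ln\frac{P_k(x)}{Q(x)}=\sum_{t=1}^L\ln\frac{P_k(x_t\mid x_{<t})}{Q(x_t\mid x_{<t})}
$$
over $x\sim P_k$. Definition 3 gives $\mathrm{KL}(P_k\|Q)\le\gamma L$, so $\mathrm{KL}(p\|q)\le\eta\gamma L$. Since $s(2-s)=1-(1-\alpha-\beta)^2$, the theorem follows from (3). $\square$

No assumption on supports is needed. With $\ln0=-\infty$, inequality (2) also holds where $r=0$, and its left side has a well-defined mean because its right side is integrable. The final division is legitimate because the left side of (3) is positive, which forces $\eta\gamma>0$. Any upper bound on $\eta$, such as the channel's worst-case contraction coefficient, may be used in its place.

**Remark 1 (A worked example).** At $\alpha=0.01$ and $\beta=0.05$, the weights are $1/0.06$ and $1/1.94$. The logarithm of their product is about $2.151$. With $\gamma=0.02$ and $\eta=0.5$, at least $216$ tokens are needed, as in Zhao et al. (2026).

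## 5 Discussion

**Where the weights come from.** Charge the detector $x$ for a wrong answer and $y\le x$ for a right one. Its expected charges under the two hypotheses total at most $sx+(2-s)y$. Each verdict is wrong under exactly one hypothesis, so the two charges it can incur always have product $xy$. If the total is at most two, Step 2 gives $\mathrm{KL}(p\|q)\ge\ln(xy)$. Setting $sx=(2-s)y=1$ gives the weights of Step 1.

**What has been removed.** The shortest earlier route I know combines Le Cam's bound with the min–max argument of Section 2. Written out, it reaches (3) as follows:

1. Show that every detector satisfies $1-s\le\mathrm{TV}(p,q)$.
2. Identify TV, a supremum over events, with half the $\ell_1$ distance.
3. Deduce $\mathbb E_p\min(r,1)=1-\mathrm{TV}$ and $\mathbb E_p\max(r,1)\le1+\mathrm{TV}$.
4. Factor $r$ and apply Jensen's inequality twice.
5. Eliminate TV between the resulting bounds.

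The single line (1) replaces items 1, 2, 3 and 5, and the pointwise bound (2) replaces item 4.

The two proofs are related. If the detector flags exactly when $r<1$, then $rU$ and $V$ are, in some order, $\min(r,1)/s$ and $\max(r,1)/(2-s)$. These are the classical factors, rescaled. The saving comes from two observations: the cut need not be made at $r=1$, and the scales can be fixed in advance from the budgets. Nothing about the optimal test then has to be proved.

**No hidden appeal to Bretagnolle–Huber.** Steps 1 and 2 apply to any two distinct laws $p$ and $q$. The detector that flags when $p(z)>q(z)$ has error sum $s=1-\mathrm{TV}(p,q)$, and (3) becomes $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$. The inequality cited in the original proof is thus a consequence of this one.

## 6 Conclusion

The logarithm in the provenance horizon is the logarithm of the product of two weights, one for a wrong verdict and one for a right verdict. The error budgets bound the means of those weights, and $\ln x\le x-1$ turns that bound into the theorem.

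## Limitations

This note simplifies a proof and does not improve the bound. The classical binary-divergence bound on $\mathrm{KL}(p\|q)$ (Kullback, 1959) is sharper than (3). The achievability results and empirical estimates of Zhao et al. (2026) are not addressed.

The comparison of simplicity covers the proofs described in Section 2. I also recall a Donsker–Varadhan derivation of the Bretagnolle–Huber inequality, credited to Hao-Chung Cheng in a revision of Canonne (2022). I have not been able to compare it line by line, and it may use related weights.
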